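# Online Feature Selection with Optimal Dimension-Free Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *online feature selection*, a learner must use at most $B$ out of $d$ features in every round. Zhai, Wang, Koriche and Gao bounded the regret of a truncated sub-gradient method for this problem, but their bound contains a truncation term that can be linear in the horizon $T$. We remove this term, together with all dependence on $d$. For arbitrary convex Lipschitz losses on a ball, a randomized algorithm called B-CDA has regret $O(\sqrt{BT})$ against the best $B$-sparse predictor, and this rate is optimal. Against $k$-sparse predictors, its regret is $O\big(\sqrt{T(1+(k^2/B)\ln(eB/k))}\big)$ once $T\ge B\ln(eB/k)$. Lower bounds match this rate up to the logarithm, and show that the logarithm is necessary over a wide range of horizons. Thus a budget of about $k^2$ features is necessary and sufficient for the $O(\sqrt T)$ regret of dense learning. The algorithm is not polynomial-time, which is unavoidable unless NP = RP.

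**Keywords:** online feature selection, minimax regret, randomized truncation, dual averaging

## 1 Introduction

A model learned from a high-dimensional data stream is often required to depend on few features at all times. This requirement leads to a repeated game. In round $t$, the learner commits to a predictor $w_t\in\mathbb R^d$ with at most $B$ nonzero entries, and then pays a convex loss $l_t(w_t)$. Its regret compares its total loss with that of the best fixed sparse predictor.

Zhai et al. [21] approached this game by truncating the iterates of adaptive sub-gradient methods [8]. Their main theorem bounds the regret of the resulting algorithm, B-ARDA, by

$$O(1+\Sigma_T)+\xi\sqrt{2T\Sigma_T},\qquad \Sigma_T=\sum_{i=1}^d\Big(\sum_{t=1}^T g_{t,i}^2\Big)^{1/2}. \tag{1}$$

Here $g_t$ is a sub-gradient, $\xi$ is the largest truncation error of the run, and the hidden constant depends on the comparator and the tuning. For bounded sub-gradients, $\Sigma_T$ can have order $\sqrt{dT}$, so the last term can have order $\xi d^{1/4}T^{3/4}$. The theorem does not control $\xi$, and in the worst case this term is linear in $T$ (Section 4.2).

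An unconditional bound follows from running exponential weights over all supports [10, 22]. Against $k$-sparse predictors, this gives regret $O(\sqrt{kT\ln(ed/k)})$, which to our knowledge is the best existing rate for general convex Lipschitz losses. It is unbounded in $d$, and it does not improve when $B$ exceeds $k$.

This paper makes three contributions.

1. We give an algorithm, Budgeted Chained Dual Averaging (B-CDA), whose regret in the game of [21] is $O(\sqrt{BT})$. The bound has no truncation term and does not involve $d$.
2. We quantify the value of extra budget. Against $k$-sparse predictors, the regret of B-CDA falls from $O(\sqrt{kT})$ at $B=k$ to $O(\sqrt T)$ for $B\ge k^2\ln(ek)$. No smoothness, curvature or design condition is used.
3. We prove lower bounds for all randomized learners. They match the first result up to a constant. They match the second up to a factor $O(\sqrt{\ln(eB/k)})$ in general, and up to a constant in high dimension when $T\le B\,2^{\sqrt{B/k}}$.

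Section 2 reviews earlier work, and Section 3 defines the game. Section 4 presents the algorithm and the bounds, and Section 5 compares them with existing guarantees. Section 6 concludes. The two theorems are proved in the appendices.

## 2 Related work

Table 1 lists guarantees for methods that respect the budget in every round.

**Table 1.** Order of the regret against $k$-sparse predictors, for 1-Lipschitz convex losses on the unit ball and $T\ge B\ln(eB/k)$

| Method | Regret |
|---|---|
| B-ARDA [21], $k=B$ | bound (1), linear in the worst case |
| Gradient descent with Maurey sampling (cf. [17, 18]) | $\sqrt T+T\sqrt{k/B}$ |
| Exponential weights over supports (cf. [5, 10, 22]) | $\sqrt{kT\ln(ed/k)}$ |
| B-CDA (Theorem 1) | $\sqrt T+k\sqrt{T\ln(eB/k)/B}$ |
| Lower bound (Theorem 2(a)) | $\sqrt T+k\sqrt{T/B}$ |

*Regularization and truncation.* Online $\ell_1$ methods [8, 19] encourage sparsity without enforcing a budget. Hard thresholding enforces one, and has strong guarantees under conditioning assumptions, both offline [3] and on statistical streams [20]. Lin et al. [16] give complexity-theoretic limits for the offline guarantees. Maurey's sampling argument [17, 18] needs no conditioning, but its usual analysis pays an approximation error in every round.

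*Aggregation over supports.* Zolghadr et al. [22], Foster et al. [10] and Cao et al. [5] treat sparse models as experts. They study regression with limited feature observation, which is a harder feedback model than ours. The entry in Table 1 is what their scheme gives when it receives exact losses. Kwon and Perchet [14] showed that regret can be independent of the number of experts for sparse gains, but not for sparse losses. Our analysis uses a related asymmetry.

*Techniques.* Several ideas used here come from elsewhere. Chaining was turned into an online algorithm by Gaillard and Gerchinovitz [11], and was combined with mutual information by Asadi et al. [2]. Dong and Van Roy [7] bounded Bayesian regret through a compressed version of the optimal action. Lattimore and György [15] related information-theoretic regret analyses to mirror descent. Enlarging a core until no remaining element is frequent is a standard step in sunflower arguments [1]. Our lower bounds use random maxima of linear functions, as does Feldman [9], and the $\ell_1$ isometry property of expanders due to Berinde et al. [4].

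## 3 Notation and Problem Setting

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\mathbf 1_S$ for the indicator vector of $S\subseteq[d]=\{1,\dots,d\}$. The positive and negative parts of a number $x$ are $x^+$ and $x^-$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms; see [6] for their basic properties.

Fix integers $1\le k\le B\le d$ and reals $G,D>0$, and let

$$\mathcal W_s=\{w\in\mathbb R^d:\ \|w\|\le D,\ \|w\|_0\le s\}.$$

In round $t$, the learner draws $w_t\in\mathcal W_B$ and then observes the loss function $l_t$. In supervised learning, this amounts to observing the labelled example, as in [21]. The loss may depend on the past, but not on the learner's random choices in round $t$.

Each $l_t$, including any regularization term, is convex and $G$-Lipschitz on the ball of radius $D$. At every point $w$ of the ball it therefore has a sub-gradient of norm at most $G$. We fix one and call it $\nabla l_t(w)$. The regret is

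$$\mathcal R^T_k=\sum_{t=1}^T l_t(w_t)-\min_{u\in\mathcal W_k}\sum_{t=1}^T l_t(u).$$

For $k=B$, this is the regret of [21] with a bound on the norm of the comparator. Throughout, we set

$$m=\lfloor B/k\rfloor,\qquad \Lambda=k\ln(em).$$

By rescaling, we take $G=D=1$ outside the statements of the theorems.

## 4 B-CDA and its optimality

### 4.1 B-CDA and its regret analysis

Exponential weights pays for identifying all $k$ features of the comparator, which costs about $k\ln(d/k)$ nats. B-CDA identifies only the features that are currently probable. If every remaining feature is improbable, then no single sub-gradient correlates much with the omitted part. By convexity, omitting that part increases the expected loss only slightly. We apply this idea at several levels of accuracy, and let the algorithm optimize its own truncation rule.

*Levels.* Let $L$ be the least positive integer with $2^{L+3}\ge\sqrt{T/(m\Lambda)}$. For $j\in[L]$, put

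$$\lambda_j=2^{L-j+3},\qquad \varepsilon_j=\frac{4^{-j}}m,\qquad a_j=1+6\ln\frac2{\varepsilon_j},\qquad \rho_j(x)=a_j\|x\|_0+2k\|x\|^2 .$$

Let $[u]_j$ be obtained by rounding each entry of $u$ toward zero to a multiple of $\varepsilon_j/\sqrt k$. For $u\in\mathcal W_k$, we have $[u]_j\in\mathcal W_k$ and $\|u-[u]_j\|\le\varepsilon_j$. The algorithm maintains a distribution on the finite set $\mathcal U=\{[u]_L:u\in\mathcal W_k\}$.

*Truncation rules.* A rule $K$ assigns to each $u\in\mathcal U$ a distribution over sequences $(v_1,\dots,v_L)$, where each $v_j$ is obtained from $[u]_j$ by setting some entries to zero. A distribution $\mu$ on $\mathcal U$ and a rule $K$ define random vectors $U\sim\mu$ and $(V_1,\dots,V_L)\sim K(\cdot\mid U)$. Write $Z_j=(V_1,\dots,V_j)$, and define

$$\Psi(\mu,K)=\sum_{j=1}^L\lambda_j\Big(I(U;Z_j)+\mathbb E\,\rho_j([U]_j-V_j)\Big).$$

This cost charges for the information that a rule keeps and for the entries that it drops. The objective in round $t$ is

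$$J_t(\mu,K)=\sum_{s<t}\mathbb E\,l_s(U)+\frac{\sqrt T}2\|\mathbb E U\|^2-\Psi(\mu,K). \tag{2}$$

Mutual information is concave in the input distribution and convex in the channel [6]. Hence $J_t$ is continuous, convex in $\mu$ and concave in $K$. Both variables range over compact convex sets, so a saddle point exists by the minimax theorem.

> **Algorithm 1: B-CDA**
>
> **Input:** horizon $T$, budget $B$, comparator sparsity $k$.
>
> For $t=1,\dots,T$:
>
> 1. Find a saddle point $(\mu_t,K_t)$ of $\min_\mu\max_K J_t(\mu,K)$.
> 2. Define a random vector $Y$ as follows. Draw $(U,V_1,\dots,V_L)$ from $(\mu_t,K_t)$. Independently draw $N\in[L]$ with $\Pr(N\ge j)=1-2/\lambda_j$ for $2\le j\le L$. Set $Y=V_N$.
> 3. Play the average $w_t$ of $m$ independent copies of $Y$.
> 4. Observe $l_t$.

Each copy of $Y$ lies in $\mathcal W_k$, so $w_t\in\mathcal W_B$ always. The random stopping level in Step 2 cancels the variance caused by increases of the loss from one level to the next. The averaging in Step 3 divides the variance of the nonlinear part of the loss by $m$. The following theorem is proved in Appendix 1.

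**Theorem 1.** *For all $1\le k\le B\le d$ and $T\ge1$, B-CDA satisfies*

$$\mathbb E\,\mathcal R^T_k\le GD\Big(\sqrt T+108\sqrt{\Lambda T/m}+384\,\Lambda\Big).$$

*With probability at least $1-\delta$, the regret exceeds this bound by at most $GD\sqrt{2T\ln(1/\delta)}$. For $k=B$, we have*

$$\mathbb E\,\mathcal R^T_B\le137\,GD\sqrt{BT}.$$

If $T\ge B\ln(eB/k)$, then $\Lambda\le\sqrt{\Lambda T/m}$. Since $m\ge B/(2k)$, the bound then becomes

$$\mathbb E\,\mathcal R_k^T=O\left(GD\sqrt{T\Big(1+\frac{k^2}B\ln\frac{eB}k\Big)}\right). \tag{3}$$

### 4.2 Lower bounds

Randomization is necessary, by a standard adversarial argument.

**Proposition 1.** *If $d\ge2B$, then for every deterministic learner there are hinge losses on unit-norm examples for which $\mathcal R_B^T\ge T/2$.*

*Proof.* Choose a $B$-element set $S_t\subseteq[2B]$ disjoint from the support of $w_t$, and let $l_t(w)=(1-\langle \mathbf 1_{S_t},w\rangle/\sqrt B)^+$. The learner pays 1 per round. For a uniformly random $B$-element set $S\subseteq[2B]$, the comparator $\mathbf 1_S/\sqrt B$ pays $1/2$ per round in expectation. ∎

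On this stream, B-ARDA has $\Sigma_T\le\sqrt{2BT}$. The truncation term in (1) must therefore grow linearly in $T$.

The next theorem applies to all learners, whatever their running time. It is proved in Appendix 2.

**Theorem 2.** *There is an absolute constant $c>0$ such that, in each of the following cases, every randomized learner with budget $B$ suffers the stated regret on some fixed sequence of convex $G$-Lipschitz losses.*

*(a) If $d\ge2^{19}B$ and $T\ge k$, then $\mathbb E\,\mathcal R_k^T\ge c\,GD\sqrt{T(1+k^2/B)}$.*

*(b) If $B\le T\le B\,2^{\sqrt{B/k}}$ and $d$ is large enough in terms of $k$ and $B$, then*

$$\mathbb E\,\mathcal R_k^T\ge c\,GD\sqrt{T\Big(1+\frac{k^2}B\ln\frac{eB}k\Big)}.$$

For $d\ge2^{19}B$ and $T\ge B\ln(eB/k)$, the two theorems have the following consequences.

1. For $k=B$, the minimax regret is $\Theta(GD\sqrt{BT})$.
2. Regret $O(GD\sqrt T)$ requires $B=\Omega(k^2)$, and it is attained when $B\ge k^2\ln(ek)$.
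3. In the range of part (b), the bound (3) is optimal up to a constant for every pair $k\le B$.

## 5 Comparison with earlier guarantees

*Exponential weights.* For $k=B$, Theorem 1 removes the factor $\sqrt{\ln(ed/B)}$, so the problem remains learnable with arbitrarily many features. For $B\ge k^2\ln(ek)$, the improvement is a factor of order $\sqrt{k\ln(ed/k)}$.

*B-ARDA.* The bound (1) adapts to the observed sub-gradients, and it can be smaller than ours on favourable streams. If the iterates of B-ARDA stay in the ball, exponential weights over the two learners attains the better guarantee at an additional cost of $O(GD\sqrt T)$.

*Computation.* B-ARDA is fast and uses only sub-gradients. B-CDA uses loss values and solves a saddle-point problem of exponential size. However, for $k=B$, no polynomial-time learner has expected regret $\mathrm{poly}(d)\,T^{1-\gamma}$ for a constant $\gamma>0$, unless NP = RP.

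The reduction is in the spirit of [10]. Given a family $\mathcal S$ of subsets of $[d]$, present the $\sqrt d$-Lipschitz loss $\max_{S\in\mathcal S}(B^{-1/2}-\langle\mathbf 1_S,w\rangle)^+$ in every round. It vanishes at $\mathbf 1_C/\sqrt B$ for any hitting set $C$ of size at most $B$. It is at least $B^{-1/2}$ whenever the support of $w$ is not a hitting set. So if such a set $C$ exists, the learner finds one within polynomially many rounds with probability at least $1/2$.

## 6 Conclusion

For convex Lipschitz losses in high dimension, online feature selection with budget $B$ has minimax regret $\Theta(GD\sqrt{BT})$. Against $k$-sparse predictors, the budget stops affecting the rate at about $k^2$ features. One gap remains in the dimension-free rate (3). When $B/k$ is large, $B<k^2\ln(ek)$ and $T>B\,2^{\sqrt{B/k}}$, our bounds differ by a factor of at most $O(\sqrt{\ln(eB/k)})$.

## Appendix 1: Proof of Theorem 1

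We use the following change-of-measure inequality. If $P_1,P_2$ are distributions on a finite set and $|X|\le\lambda$, then

$$\mathbb E_{P_2}X\le\mathbb E_{P_1}X+\lambda\,\mathrm{KL}(P_1\|P_2)+\frac{\mathbb E_{P_2}X^2}{\lambda}. \tag{4}$$

It follows from the Gibbs inequality $\mathbb E_{P_1}[-X/\lambda]\le \mathrm{KL}(P_1\|P_2)+\ln\mathbb E_{P_2}e^{-X/\lambda}$, together with $\ln y\le y-1$ and $e^x\le1+x+x^2$ for $|x|\le1$.

Let $\Delta(\mu,K)=\Psi(\mu,K)-\min_{K'}\Psi(\mu,K')$. The first lemma shows that the part dropped by a nearly optimal rule is small in every direction.

**Lemma 1.** *Fix $\mu$, $K$ and $j\in[L]$. For each value $z$ of $Z_j$ with positive probability, let*

$$\sigma_j(z)=\sup_{\|g\|\le1}\mathbb E\big[\,|\langle g,U-V_j\rangle|\ \big|\ Z_j=z\big].$$

*Then $\mathbb E(\sigma_j(Z_j)-2\varepsilon_j)^+\le2\Delta(\mu,K)/\lambda_j$.*

*Proof.* Write $\varepsilon=\varepsilon_j$ and $\alpha=3\ln(2/\varepsilon)$, so that $a_j=2\alpha+1$. Let $R=[U]_j-V_j$, and note that $\|R\|\le1$. For $i\in[d]$ and integers $b\ne0$, define

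$$p_{ib}(z)=\Pr(R_i=b\varepsilon/\sqrt k\mid Z_j=z),\qquad p_i(z)=\sum_{b\ne0}p_{ib}(z).$$

Let $F(z)=\{i:p_i(z)>\varepsilon^2\}$, with $F(z)=\emptyset$ for values of probability zero. Let $R^*$ agree with $R$ on $F(Z_j)$ and vanish elsewhere. Define a rule $K'$ by running $K$ and then replacing $V_j$ with $V_j+R^*$. This only restores entries of $[U]_j$, so $K'$ is a valid rule.

We compare the costs of $K$ and $K'$. The information terms of levels below $j$ do not change. For $j'\ge j$, the new $Z_{j'}$ is a function of the old $Z_{j'}$ and $R^*$. Hence the mutual information at level $j'$ grows by at most $H(R^*\mid Z_{j'})\le H(R^*\mid Z_j)$. The weights of these levels sum to at most $2\lambda_j$.

Recall that $-(1-p)\ln(1-p)\le p$, and that $p\ln(e/p)\le xp+e^{-x}$ for every real $x$. By subadditivity of entropy,

$$H(R^*\mid Z_j=z)\le\sum_{i\in F(z)}\sum_{b\neq0}p_{ib}\ln\frac e{p_{ib}}\le\sum_{i\in F(z)}\sum_{b\ne0}\Big((\alpha+b^2\varepsilon^2)p_{ib}+e^{-\alpha-b^2\varepsilon^2}\Big).$$

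Given $Z_j=z$, the expected value of the $\rho_j$ term falls by exactly

$$\sum_{i\in F(z)}\sum_{b\ne0}(2\alpha+1+2b^2\varepsilon^2)p_{ib}.$$

The $\rho$ terms of the other levels do not change. Therefore

$$\Delta(\mu,K)\ge\Psi(\mu,K)-\Psi(\mu,K')\ge\lambda_j\,\mathbb E\sum_{i\in F(Z_j)}\Big(p_i(Z_j)-2e^{-\alpha}\sum_{b\ne0}e^{-b^2\varepsilon^2}\Big).$$

The subtracted quantity is at most $2(\varepsilon/2)^3\sqrt\pi/\varepsilon\le\varepsilon^2/2$, which is less than $p_i(Z_j)/2$ for $i\in F(Z_j)$. Thus

$$\mathbb E\sum_{i\in F(Z_j)}p_i(Z_j)\le\frac{2\Delta(\mu,K)}{\lambda_j}. \tag{5}$$

Finally, fix $z$ and $\|g\|\le1$. On the event $Z_j=z$, the Cauchy–Schwarz inequality gives

$$|\langle g,U-V_j\rangle|\le\varepsilon+\Big(\sum_{i\notin F(z)}g_i^2\,\mathbb 1\{R_i\ne0\}\Big)^{1/2}+\sum_{i\in F(z)}\mathbb 1\{R_i\ne0\}.$$

By Jensen's inequality, $\sigma_j(z)\le2\varepsilon+\sum_{i\in F(z)}p_i(z)$. The lemma now follows from (5). ∎

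The second lemma describes the effect of averaging.

**Lemma 2.** *Let $l$ be convex and 1-Lipschitz on the unit ball. Let $Y$ have finite support in the ball, and let $w$ be the average of $m$ independent copies of $Y$. There are a vector $\bar g$ with $\|\bar g\|\le1$ and a function $r$ such that $\mathbb E\,r(Y)=0$, $\mathbb E\,r(Y)^2\le4/m$, $|r|\le6$, and*

$$\mathbb E\,l(w)\le\langle\bar g,\mathbb EY\rangle+l(y)-\langle\bar g,y\rangle-r(y)$$

*for every $y$ in the support of $Y$.*

*Proof.* We may assume $l(0)=0$. Call the copies $Y_1,\dots,Y_m$. Put $g=\nabla l(w)$, $\bar g=\mathbb Eg$ and $A=l(w)-\langle g,w\rangle$. Convexity and the Lipschitz condition give $A\in[-2,0]$. Define

$$\phi(y)=\mathbb E[A\mid Y_1=y]+\big\langle\mathbb E[g\mid Y_1=y]-\bar g,\ y\big\rangle\in[-4,2].$$

By convexity,

$$\phi(y)+\langle\bar g,y\rangle=\mathbb E[\,l(w)+\langle g,y-w\rangle\mid Y_1=y\,]\le l(y).$$

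Since $g$ is symmetric in the copies, $\mathbb E\langle g,Y_1\rangle=\mathbb E\langle g,w\rangle$. Hence $\mathbb E\phi(Y)=\mathbb E\,l(w)-\langle\bar g,\mathbb EY\rangle$. Taking $r=\phi-\mathbb E\phi(Y)$ gives all the claims except the variance bound.

For that bound, let $W$ be any centered, scalar or vector-valued symmetric function of the copies. The variables $\mathbb E[W\mid Y_i]$ are the projections of $W$ onto $m$ mutually orthogonal subspaces of $L^2$, and they have equal norms. This gives the classical projection inequality [12]

$$\mathbb E\big\|\mathbb E[W\mid Y_1]\big\|^2\le\mathbb E\|W\|^2/m.$$

Apply it to $A-\mathbb EA$ and to $g-\bar g$, both of which have second moment at most 1. Each of the two terms of $\phi(Y)$ then has standard deviation at most $1/\sqrt m$. ∎

Let $\Phi_t=J_t(\mu_t,K_t)$. The third lemma charges the learner's loss to the growth of this value.

**Lemma 3.** *For every loss sequence and every $t\le T$,*

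$$\mathbb E_t\,l_t(w_t)\le\Phi_{t+1}-\Phi_t+\frac1{2\sqrt T}+\frac{28}{m\lambda_1},$$

*where $\mathbb E_t$ averages over the learner's draws in round $t$.*

*Proof.* Write $l=l_t$, $\mu=\mu_t$, $\mu'=\mu_{t+1}$ and $K=K_t$. Let $P$ and $P'$ be the laws of $(U,Z_L)$ under $(\mu,K)$ and $(\mu',K)$; both use the same rule. Let $P_j,P'_j$ be the corresponding laws of $Z_j$, and put

$$\kappa_j=\mathrm{KL}(P'_j\|P_j),\qquad \bar u=\mathbb E_PU,\qquad \bar u'=\mathbb E_{P'}U,\qquad \Delta'=\Delta(\mu',K).$$

The stopping level $N$ is always independent of the other variables. Since $K$ maximizes $J_t(\mu,\cdot)$, we have $\Delta(\mu,K)=0$. Lemma 1 therefore gives

$$\sigma_j(z)\le2\varepsilon_j\quad\text{under }P,\text{ for all } j \text{ and all }z\text{ with }P_j(z)>0. \tag{6}$$

*Step 1: growth of the value.* For $\tau\in(0,1)$, let $\mu^\tau=(1-\tau)\mu+\tau\mu'$ and $P_j^\tau=(1-\tau)P_j+\tau P_j'$. We have $I(U;Z_j)=H(Z_j)-H(Z_j\mid U)$, where the last term is linear in the law of $U$. Moreover,

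$$H(P_j^\tau)-(1-\tau)H(P_j)-\tau H(P_j')=(1-\tau)\mathrm{KL}(P_j\|P_j^\tau)+\tau\,\mathrm{KL}(P_j'\|P_j^\tau).$$

Since $\mu$ minimizes $J_t(\cdot,K)$, it follows that

$$\Phi_t\le J_t(\mu^\tau,K)\le(1-\tau)\Phi_t+\tau J_t(\mu',K)-\tau(1-\tau)\frac{\sqrt T}2\|\bar u-\bar u'\|^2-\tau\sum_j\lambda_j\mathrm{KL}(P'_j\|P_j^\tau).$$

Rearrange, divide by $\tau$ and let $\tau\to0$. Combining the result with

$$\Phi_{t+1}=\max_{K'}J_{t+1}(\mu',K')=J_t(\mu',K)+\mathbb E_{P'}l(U)+\Delta',$$

we obtain

$$\Phi_{t+1}-\Phi_t\ge\mathbb E_{P'}l(U)+\Delta'+\frac{\sqrt T}2\|\bar u-\bar u'\|^2+\sum_{j=1}^L\lambda_j\kappa_j. \tag{7}$$

In particular, every $\kappa_j$ is finite. We can thus define a law $Q$ by drawing $Z_1$ from $P'_1$ and the other variables from $P(\cdot\mid Z_1)$. Its support is contained in that of $P$. Writing $Q_j$ for the law of $Z_j$ under $Q$, the chain rule gives

$$\mathrm{KL}(Q\|P)=\kappa_1,\qquad \mathrm{KL}(P'_j\|Q_j)=\kappa_j-\kappa_1\le\kappa_j.$$

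*Step 2: the first level.* Apply Lemma 2 to $Y=V_N$ under $P$. Put $f(x)=l(x)-\langle\bar g,x\rangle$, a convex function whose sub-gradients $\nabla f=\nabla l-\bar g$ have norm at most 2. Since $|r|\le6\le\lambda_1$, inequality (4) gives

$$0=\mathbb E_P\,r(Y)\le\mathbb E_Q\,r(Y)+\lambda_1\kappa_1+\frac4{m\lambda_1}.$$

Averaging the conclusion of Lemma 2 over the law of $Y$ under $Q$, we get

$$\mathbb E_t\,l(w_t)\le\langle\bar g,\mathbb E_PY\rangle+\mathbb E_Qf(Y)+\lambda_1\kappa_1+\frac4{m\lambda_1}. \tag{8}$$

*Step 3: the other levels.* For $2\le j\le L$, let $X_j=f(V_j)-f(V_{j-1})$, which is a function of $Z_j$. The $i$th entries of $V_j$ and $V_{j-1}$ both lie between 0 and $U_i$. Hence $\|V_j-V_{j-1}\|\le1$ and $|X_j|\le2$. By convexity,

$$X_j^-\le|\langle\nabla f(V_{j-1}),U-V_{j-1}\rangle|+|\langle\nabla f(V_{j-1}),U-V_j\rangle|.$$

Condition the first term on $Z_{j-1}$ and the second on $Z_j$. Each conditioning fixes both the sub-gradient and $Z_1$. By (6),

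$$\mathbb E_P[X_j^-\mid Z_1]\le4\varepsilon_{j-1}+4\varepsilon_j=5\varepsilon_{j-1},$$

and so $\mathbb E_QX_j^-\le5\varepsilon_{j-1}$. Since $X_j^2\le2|X_j|=2X_j+4X_j^-$, applying (4) to $P'_j$ and $Q_j$ gives

$$\Big(1-\frac2{\lambda_j}\Big)\mathbb E_QX_j\le\mathbb E_{P'}X_j+\lambda_j\kappa_j+\frac{20\,\varepsilon_{j-1}}{\lambda_j}.$$

The factor on the left is $\Pr(N\ge j)$. Also, $f(Y)=f(V_1)+\sum_{j\ge2}\mathbb 1\{N\ge j\}X_j$, and $V_1$ has the same law under $Q$ and $P'$. Summing over $j$ and using $\lambda_j=\lambda_{j-1}/2$, we get

$$\mathbb E_Qf(Y)\le\mathbb E_{P'}f(V_L)+\sum_{j=2}^L\lambda_j\kappa_j+40\sum_{j<L}\frac{\varepsilon_j}{\lambda_j}. \tag{9}$$

*Step 4: the remainder.* By convexity, $f(V_L)\le f(U)+|\langle\nabla f(V_L),U-V_L\rangle|$. Apply Lemma 1 to $(\mu',K)$ at level $L$. Since $\lambda_L=8$,

$$\mathbb E_{P'}f(V_L)\le\mathbb E_{P'}f(U)+4\varepsilon_L+\frac{4\Delta'}{\lambda_L}\le\mathbb E_{P'}l(U)-\langle\bar g,\bar u'\rangle+32\frac{\varepsilon_L}{\lambda_L}+\Delta'. \tag{10}$$

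*Step 5: the linear part.* For $j<L$, we have $\Pr(N=j)\le2/\lambda_{j+1}=4/\lambda_j$. Also, $\Pr(N=L)\le1=8/\lambda_L$. By (6),

$$\langle\bar g,\mathbb E_PY\rangle\le\langle\bar g,\bar u\rangle+8\sum_{j<L}\frac{\varepsilon_j}{\lambda_j}+16\frac{\varepsilon_L}{\lambda_L}. \tag{11}$$

Substitute (9)–(11) into (8), and use

$$\langle\bar g,\bar u-\bar u'\rangle\le\frac{\sqrt T}2\|\bar u-\bar u'\|^2+\frac1{2\sqrt T}.$$

By (7), the result is

$$\mathbb E_t\,l(w_t)\le\Phi_{t+1}-\Phi_t+\frac1{2\sqrt T}+\frac4{m\lambda_1}+48\sum_{j=1}^L\frac{\varepsilon_j}{\lambda_j}.$$

Since $\varepsilon_j/\lambda_j=2^{-j-1}/(m\lambda_1)$, the last term is at most $24/(m\lambda_1)$. ∎

*Proof of Theorem 1.* Fix $u\in\mathcal W_k$. Taking $\mu$ to be the point mass at $[u]_L$ and using $\Psi\ge0$, we get

$$\Phi_{T+1}\le\sum_{t=1}^Tl_t(u)+T\varepsilon_L+\frac{\sqrt T}2,\qquad\text{where }\ \varepsilon_L=\frac{2^{2-L}}{m\lambda_1}\le\frac2{m\lambda_1}.$$

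The rule that sets every $V_j$ to zero has no information cost. Using $\sum_{j\ge1}2^{1-j}=2$ and $\sum_{j\ge1}j2^{1-j}=4$, it gives

$$-\Phi_1\le k\sum_j\lambda_j(a_j+2)\le k\lambda_1(6+60\ln2+12\ln m)\le48\Lambda\lambda_1.$$

Summing Lemma 3 over $t$ now shows that, for every loss sequence,

$$\sum_{t=1}^T\mathbb E_t\,l_t(w_t)-\min_{u\in\mathcal W_k}\sum_{t=1}^Tl_t(u)\le\sqrt T+48\Lambda\lambda_1+\frac{30T}{m\lambda_1}.$$

With $x=\sqrt{T/(m\Lambda)}$, the choice of $L$ gives $x/2\le\lambda_1\le8+x$. The right-hand side is therefore at most $\sqrt T+108\sqrt{\Lambda T/m}+384\Lambda$.

The variables $l_t(w_t)-\mathbb E_tl_t(w_t)$ are martingale differences, each conditionally confined to an interval of length 2. Taking expectations proves the first claim, and the Azuma–Hoeffding inequality proves the second.

For $k=B$, we have $m=1$ and $\Lambda=B$. The regret never exceeds $2T$, so its expectation is at most $109\sqrt{BT}+\min\{384B,2T\}\le137\sqrt{BT}$. ∎

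## Appendix 2: Proof of Theorem 2

The losses $w\mapsto\pm w_1$, with independent fair signs, force expected regret $\Omega(\sqrt T)$. It remains to obtain the terms involving $k^2/B$. We begin with two standard facts.

**Lemma 4.** *Let $n\ge1$ and $s\ge2$ be integers. Put $h=\lceil B/n\rceil$, $q=4h(8s)^4$ and $M=s^n$. There are $n$-element sets $\Gamma_1,\dots,\Gamma_M\subseteq[nq]$ such that*

$$\Big|\bigcup_{a\in A}\Gamma_a\Big|\ge\frac34n|A|\qquad\text{whenever }|A|\le4h. \tag{12}$$

*Moreover, if $|S|\le B$, then $A(S)=\{a:|\Gamma_a\cap S|>n/2\}$ has fewer than $4h$ elements.*

*Proof.* Split $[nq]$ into $n$ blocks of size $q$, and let each $\Gamma_a$ choose one uniform element of each block, independently. Fix $A$ of size $r\le4h$, and expose its $rn$ choices in order. Each repeats an earlier choice with conditional probability at most $4h/q=(8s)^{-4}$. So (12) fails for $A$ with probability at most $2^{rn}(8s)^{-rn}$. There are at most $s^{nr}$ such sets, so the total failure probability is at most $\sum_{r\ge1}4^{-rn}<1$.

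If $A(S)$ had $4h$ elements, their sets would cover fewer than $B+2hn\le3hn$ points, contradicting (12). ∎

**Lemma 5.** *Let $\zeta_{t,a}$, for $t\in[T]$ and $a\in[M]$, be independent Bernoulli variables with mean $p\le1/2$. If $\ln M\ge27$ and $pT\ge\frac49\ln M$, then*

$$\mathbb E\max_a\sum_t(p-\zeta_{t,a})\ge0.1\sqrt{pT\ln M}.$$

*Proof.* The reverse Chernoff bound of Klein and Young [13] states that

$$\Pr\big(\mathrm{Bin}(T,p)\le(1-\epsilon)pT\big)\ge e^{-9\epsilon^2pT}$$

whenever $\epsilon,p\in(0,1/2]$ and $\epsilon^2pT\ge3$. Choose $\epsilon$ so that $9\epsilon^2pT=\ln M$. With probability at least $1-1/e$, the maximum is then at least $\frac13\sqrt{pT\ln M}$. Its expected negative part is at most that of a single centered sum, which is at most $\frac12\sqrt{pT}$. Finally, $(1-1/e)/3-1/(2\sqrt{27})>0.1$. ∎

*The losses.* Both parts use the same scheme, with comparators $u_1,\dots,u_M\in\mathcal W_k$. In each round, draw fresh independent Bernoulli variables $\zeta_1,\dots,\zeta_M$ with mean $p$, and put $c_a=\zeta_a-p$. For every $S\subseteq[d]$ with $|S|\le B$, we will construct a vector $y_S$, depending on these variables, such that

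- (i) $\|y_S\|\le\beta$;
- (ii) $\langle y_S,u_a\rangle\le c_a$ for every $a\in[M]$;
- (iii) the restriction of $\mathbb Ey_S$ to $S$ has norm at most $\omega$.

Here $\beta$ and $\omega$ are deterministic. The loss $l(w)=\beta^{-1}\max_S\langle y_S,w\rangle$ is convex, and it is 1-Lipschitz by (i). By (ii), $l(u_a)\le c_a/\beta$. By (iii), with $S$ the support of $w_t$, the learner's expected loss in each round is at least $-\omega/\beta$. Under the conditions of Lemma 5, we conclude that

$$\mathbb E\,\mathcal R_k^T\ge\frac{0.1\sqrt{pT\ln M}-\omega T}{\beta}. \tag{13}$$

The losses are drawn independently of the learner, so some fixed sequence attains this bound.

*Proof of part (a).* If $k<39$, the $\Omega(\sqrt T)$ bound suffices. Otherwise, use Lemma 4 with $n=k$ and $s=2$. Then $q=2^{18}h$ and $kq\le2^{19}B\le d$. Set $p=1/2$ and $u_a=\mathbf 1_{\Gamma_a}/\sqrt k$. Lemma 5 applies because $T\ge k\ge39$.

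Fix $S$, and let $A=A(S)$. We recall the argument of [4]. Given reals $(x_a)_{a\in A}$, order $A$ by non-increasing $|x_a|$. Let $n_a$ be the number of elements of $\Gamma_a$ that lie in no earlier set. By (12), the first $r$ of the numbers $2n_a-k$ sum to at least $rk/2$. The triangle inequality in each coordinate, followed by summation by parts, gives

$$\Big\|\sum_{a\in A}x_a\mathbf 1_{\Gamma_a}\Big\|_1\ge\sum_{a\in A}|x_a|(2n_a-k)\ge\frac k2\sum_{a\in A}|x_a|.$$

Since $|c_a|=1/2$, the linear functional $\sum_{a\in A} x_au_a\mapsto\sum_{a\in A} x_ac_a$ is well defined and has norm at most $1/\sqrt k$ with respect to $\ell_1$. By the Hahn–Banach theorem, there is a vector $z(c)$ supported on $[kq]$ with

$$\|z(c)\|_\infty\le1/\sqrt k,\qquad\langle z(c),u_a\rangle=c_a\quad(a\in A).$$

Replacing $z(c)$ by $(z(c)-z(-c))/2$ preserves these properties. It also gives $\mathbb Ez(c)=0$, because $c$ has a symmetric law. Now set

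$$y_S=z(c)-\frac3{\sqrt k}\mathbf 1_{[kq]\setminus S}.$$

Condition (i) holds with $\beta=4\sqrt q$, and (iii) holds with $\omega=0$. Condition (ii) is immediate for $a\in A$. For $a\notin A$, at least $k/2$ elements of $\Gamma_a$ lie outside $S$, so $\langle y_S,u_a\rangle\le1-\frac32\le c_a$. By (13), the expected regret is $\Omega(\sqrt{Tk/h})=\Omega(k\sqrt{T/B})$. ∎

*Proof of part (b).* If $k=1$, or if $B/k$ is below any fixed constant, the claim follows from part (a). Otherwise, let $n=k-1$, so that $B/k\le h\le3B/k$. We may assume that $h$ exceeds a large absolute constant. Use Lemma 4 with $s=\lfloor h^{1/8}\rfloor$, and set $p=s^{-4}$. Then

$$p\ge h^{-1/2},\qquad q=2^{14}h/p.$$

For large $h$, we have $\ln M=n\ln s\ge27$ and $pT\ge n(h-1)/\sqrt h\ge\ln M$. So Lemma 5 applies.

Take $d\ge nq+M$, and let $e_1,\dots,e_M$ be distinct coordinate vectors outside $[nq]$. Put

$$u_a=\tfrac12\big(e_a+\mathbf 1_{\Gamma_a}/\sqrt n\big)\in\mathcal W_k.$$

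Given $S$, let $A=A(S)$, and let $\chi$ be the indicator of the event $\sum_{a\in A}\zeta_a\le24hp$. This sum has mean at most $4hp$, so the Chernoff bound gives $\Pr(\chi=0)\le(e/6)^{24hp}\le2^{-24\sqrt h}$. Define

$$y_S=2\sum_{a\in A}(\chi\zeta_a-p)\,e_a-\frac{4p}{\sqrt n}\mathbf 1_{[nq]\setminus S}.$$

We have $\|y_S\|^2\le4(24hp+4hp^2)+16p^2q\le2^{19}hp$, so (i) holds with $\beta=\sqrt{2^{19}hp}$.

For $a\in A$, we have $\langle y_S,u_a\rangle\le\chi\zeta_a-p\le c_a$. For $a\notin A$, at least $n/2$ elements of $\Gamma_a$ lie outside $S$, so $\langle y_S,u_a\rangle\le-p\le c_a$. This proves (ii).

The second term of $y_S$ vanishes on $S$, and $|\mathbb E(\chi\zeta_a-p)|\le\Pr(\chi=0)$. So (iii) holds with $\omega=4\sqrt h\,2^{-24\sqrt h}$.

Finally, $T\le B\,2^{\sqrt{B/k}}\le nh\,2^{\sqrt h}$. Hence

$$\omega T\le4h\,2^{-23\sqrt h}\sqrt{Tn},\qquad\text{while}\qquad\sqrt{pT\ln M}\ge h^{-1/4}\sqrt{Tn}.$$

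For large $h$, the subtracted term in (13) is therefore at most half of the first term. The expected regret is

$$\Omega\Big(\sqrt{Tn\ln s/h}\Big)=\Omega\Big(\sqrt{T\,(k^2/B)\ln(eB/k)}\Big).\qquad∎$$
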